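# The Exact MSE Exponent of Linear Pre-Equalization and Combining for Misaligned Over-the-Air Computation in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Over-the-air computation (OAC) lets a server add the updates of many federated learning (FL) devices at once. Its accuracy is limited by timing offsets and by stragglers with weak channels. We determine the joint effect of the two. Consider $M$ devices with independent Gaussian data and fixed energy per symbol, a server with $N$ antennas, Rayleigh fading, and worst-case delays in a window that spans $\rho$ aggregated symbols. We prove that the best polynomial decay exponent in $M$ of the normalized mean square error (MSE) of linear transceivers is

$$\beta=\min\{1/\rho,\;N/(N+1)\}.$$

An explicit design approaches this exponent for every $\rho$, and neither its transmitters nor its receiver know the delays. The converse allows arbitrary waveforms, bandwidths and packet lengths, and a receiver that knows all delays, provided that one end of the link is linear. It also holds for fully nonlinear codes built from $o(\ln M)$ rectangular chips per delay window. Within these classes, misalignment does not affect the exponent up to $\rho=1+1/N$, and receivers with a single combining vector have exponent exactly $\min\{1/\rho,1/2\}$.

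**INDEX TERMS** Federated learning, over-the-air computation, asynchronous, pre-equalization, receiver combining, stragglers, scaling law.

## I. INTRODUCTION

In each round of FL, a parameter server (PS) needs only the sum of the local updates. A multiple access channel forms this sum by itself when all devices transmit together [2]. With OAC, the airtime therefore need not grow with the number of devices, and the relative error falls as devices are added.

Two impairments threaten this gain. The signals arrive with different delays, so that different entries of the updates are mixed. Moreover, devices in deep fades cannot invert their channels. Wang and Guo [1] raised the problem of handling both through a joint design of pre-equalization and receiver combining. This paper asks how accurate such a design can be when the waveforms and filters are also free.

### A. RELATED WORKS AND MOTIVATIONS

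Shao, Gündüz and Liew [3], [4] developed estimators for rectangular pulses and known delays shorter than one symbol. Their aligned-sample estimator uses the part of each symbol on which all devices agree. This part disappears when the delay reaches a full symbol. Wang and Guo [1] added scalar pre-equalizers and a combining vector to this model, and optimized them by successive convex approximation. Hellström et al. [5] designed unbiased filters for unknown delays, again shorter than a symbol. The blind method in [6] has a recovery guarantee when the number of samples grows linearly with the number of devices. Energy-based OAC [7] needs only coarse synchronization, but it incurs cross terms between devices.

For synchronous OAC with one antenna and Rayleigh fading, Liu et al. [8] proved that optimal power control gives normalized MSE $O(M^{-1/2})$. Receive diversity for OAC has been obtained with space-time line codes, as surveyed in [9].

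These works leave two questions open. Can the error still vanish, with a fixed signaling rate and energy, when the delays span many symbols? If so, how fast can it vanish in the presence of stragglers? To our knowledge, no matching bounds were known.

Our proofs borrow several ideas. The antenna combiner is a receive-side form of delay diversity [10], and the layered filters are in the spirit of successive refinement [11]. Comparing two receivers that decode the same sum is a known converse technique [12], [13]. We also use the submodularity of the entropy of sums [14] and the leave-one-out identity of ridge regression. Lemma 2 is related to correlation-zone bounds [15], but it concerns correlations that stay near the identity, with mismatched filters of arbitrary norm.

### B. CONTRIBUTIONS

Our results concern independent Gaussian data, Rayleigh fading, worst-case delays, and an energy constraint for every device and channel realization.

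- We construct a linear transceiver with normalized MSE $O(M^{-\beta+\eta})$ for any $\rho$ and any $\eta>0$. Its chip rate and packet length do not grow with $M$. One bank of receive filters serves all devices, and each device suppresses its own timing error as far as its channel allows.
- We show that $\beta$ cannot be exceeded at any bandwidth if the encoders or the decoder are linear. The main tool is a bandwidth-free inequality between timing bias and noise amplification.
- We prove the same converse for arbitrary encoders and decoders with $o(\ln M)$ chips per delay window and any packet length.
- In both classes, we show that a single combining vector, however well optimized, gives only the single-antenna exponent.

### C. ORGANIZATION

Section II gives the model. Section III presents the lower bounds, and Section IV presents the matching design. Section V discusses consequences and limitations, and Section VI concludes. The longer proofs are in the appendices.

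### D. NOTATIONS

We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. Differential entropy, in nats, is $\mathsf h(\cdot)$. The forward difference is $\partial f(t)=f(t+1)-f(t)$, and $\boldsymbol e_0,\boldsymbol e_1,\dots$ are the standard basis vectors. Positive constants $c,C$ may change from line to line. In the lower bounds they depend only on $N$, $\rho$ and the energy $P$. In the design they may also depend on the design parameters. They never depend on $M$.

## II. SYSTEM MODEL

### A. FEDERATED LEARNING MODEL

A PS with $N$ antennas coordinates $M$ single-antenna devices. Each device divides its normalized update into packets of $K$ symbols. For one packet, we model these as independent vectors $\boldsymbol s_m\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_K)$. The PS wants $\boldsymbol s_+=\sum_m\boldsymbol s_m$. Corollary 2 treats arbitrary bounded gradients.

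### B. MISALIGNED OVER-THE-AIR AGGREGATION

The channels $\boldsymbol h_m\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$ are independent and constant over a packet, and they include the carrier phases. Write $\boldsymbol H=(\boldsymbol h_1,\dots,\boldsymbol h_M)$. Device $m$ has a delay $\tau_m\in[0,\Delta]$, which no device knows.

A packet occupies airtime $T>\Delta$. Device $m$ maps $(\boldsymbol s_m,\boldsymbol H)$ to a waveform $x_m\in L^2[0,T-\Delta]$, subject to

$$\mathbb E\big[\|x_m\|^2\mid\boldsymbol H\big]\le KP. \tag{1}$$

The PS receives

$$\boldsymbol r(t)=\sum_{m=1}^M\boldsymbol h_mx_m(t-\tau_m)+\boldsymbol n(t),\qquad 0\le t\le T, \tag{2}$$

where $\boldsymbol n$ is complex white Gaussian noise of unit spectral density. It forms an estimate $\hat{\boldsymbol s}_+$ from $\boldsymbol r$, $\boldsymbol H$ and $\boldsymbol\tau=(\tau_1,\dots,\tau_M)$. Define

$$\mathrm{mse}(\boldsymbol H)=\sup_{\boldsymbol\tau}\frac{\mathbb E[\|\hat{\boldsymbol s}_+-\boldsymbol s_+\|^2\mid\boldsymbol H]}{MK},\qquad \mathrm{MSE}=\mathbb E[\mathrm{mse}(\boldsymbol H)]. \tag{3}$$

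The *load* of a scheme is $K\Delta/T$, the number of symbols aggregated per delay window. Delays shorter than one symbol, as in [1], [3]–[5], correspond to loads below one. Throughout, $N\ge1$, $P>0$ and $\rho>0$ are fixed, and

$$\beta=\min\{1/\rho,\;N/(N+1)\}. \tag{4}$$

### C. CLASSES OF SCHEMES

A scheme is *linear* if its encoders are linear in $\boldsymbol s_m$ and its decoder is linear in $\boldsymbol r$. It is *one-sided linear* if either all its encoders are linear or its decoder is affine. The other side is then unrestricted.

A scheme has *resolution* $d$ if $[0,T]$ consists of an integer number of chips of length $\Delta/d$ and every $x_m$ is constant on each chip. We identify such a waveform with its coefficients in the basis of unit-energy rectangular chips.

## III. AGGREGATION PERFORMANCE ANALYSIS

In this section, we bound the error caused by stragglers and then the error caused by timing offsets. Here "large $M$" means that $M$ exceeds a threshold depending only on $N,\rho,P$.

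**Lemma 1:** For large $M$, every scheme has $\mathrm{MSE}\ge cM^{-N/(N+1)}$. If the decoder uses $\boldsymbol r$ only through $\boldsymbol f^H\boldsymbol r(t)$, for a unit vector $\boldsymbol f=\boldsymbol f(\boldsymbol H,\boldsymbol\tau)$, then $\mathrm{MSE}\ge cM^{-1/2}$. Both bounds hold even if all delays are zero.

*Proof:* See Appendix A.

The next lemma concerns one device with $K$ pulses and $K$ receive filters. At loads above one, a small timing bias $\varepsilon$ forces a large noise amplification $B$.

**Lemma 2:** Let $\boldsymbol\phi\in L^2([0,T-\Delta];\mathbb C^K)$ and $\boldsymbol\psi\in L^2([0,T];\mathbb C^K)$, and put $\boldsymbol G(\tau)=\int\boldsymbol\psi(t)\boldsymbol\phi(t-\tau)^Tdt$. Suppose that $0<\varepsilon<1$ and

$$\|\boldsymbol\psi\|\,\|\boldsymbol\phi\|\le BK,\qquad \frac1\Delta\int_0^\Delta\|\boldsymbol G(\tau)-\boldsymbol I\|_*\,d\tau\le\varepsilon K.$$

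Then, with $\lambda=\ln((1+B)/\varepsilon)$,

$$12\,\varepsilon(1+\lambda)\,e^{\lambda T/(K\Delta)}\ge1. \tag{5}$$

*Proof:* See Appendix B.

The filters in Lemma 2 do not depend on the delay. The proof of the next lemma shows that knowledge of the delays helps a linear receiver by at most a logarithmic factor in this bound.

**Lemma 3:** For large $M$, every one-sided linear scheme with load at least $\rho$ has

$$\mathrm{MSE}\ge cM^{-1/\rho}(\ln M)^{-3}. \tag{6}$$

*Proof:* See Appendix C.

**Lemma 4:** For large $M$, every scheme with load at least $\rho$ and resolution $d\le\ln M$ has

$$\mathrm{MSE}\ge M^{-1/\rho}\exp\big(-C\sqrt{d\ln M}\big). \tag{7}$$

*Proof:* See Appendix D.

**Theorem 1:** Consider a sequence of schemes with load at least $\rho$, in which $K$ and $T$ may depend arbitrarily on $M$. If the schemes are one-sided linear, or if they have resolution $d=o(\ln M)$, then

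$$\mathrm{MSE}\ge M^{-\beta-o(1)}.$$

*Proof:* Take the larger of the first bound in Lemma 1 and the bound (6) or (7). ∎

## IV. JOINT DESIGN OF PRE-EQUALIZATION AND RECEIVER COMBINER

In this section, we construct a linear scheme that matches Theorem 1. By Lemma 2, suppressing timing bias costs energy, which stragglers lack. We therefore need one set of receive filters that supports many levels of accuracy at once.

### A. LAYERED POLYNOMIAL FILTERS

Fix integers $p>q\ge1$ and $L,d\ge1$. Let $\kappa=p/q$ and $0<\theta\le1$. We send $K=p$ symbols in $q$ slots, each slightly longer than $\Delta$ when $d$ is large.

Define integers $\nu_i$ and $\mathbb R^p$-valued polynomials $\boldsymbol\pi_i$ successively for $0\le i<Lp$. Take $\nu_0=0$. For $i>0$, let $\nu_i$ be the least integer exceeding the degrees of all earlier polynomials. Write $i=\ell p+j$ with $0\le j<p$, and choose $\boldsymbol\pi_i$ so that

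$$\partial^{\nu_i}\boldsymbol\pi_i=\begin{cases}\boldsymbol e_j,&\ell=0,\\[2pt] -\displaystyle\sum_{k=0}^{\ell-1}\partial^{\nu_{kp+j}}\boldsymbol\pi_{kp+j+(\ell-k)q},&\ell\ge1.\end{cases} \tag{8}$$

Since $q<p$, every index on the right is smaller than $i$. A solution exists because $\partial\binom t{k+1}=\binom tk$. Set $\boldsymbol\pi_i=\boldsymbol0$ for $i\ge Lp$, and let $g=\max_i\nu_i$. None of these objects depends on $d$ or $\theta$.

Each slot has $W=d+g+1$ chips. The receive filter is

$$\boldsymbol\psi[bW+t]=\boldsymbol\psi_b(t)\triangleq\sum_{k\ge0}\theta^k\boldsymbol\pi_{b+kq}(t),\qquad 0\le b<q,\quad 0\le t<W, \tag{9}$$

and it is zero elsewhere. Let $\delta_i$ be the burst with value $(-1)^{\nu_i-t}\binom{\nu_i}t$ at chip $(i\bmod q)W+t$ for $0\le t\le\nu_i$, and zero elsewhere. The pulse for symbol $j$ at *depth* $\ell\in\{0,\dots,L\}$ is

$$u_{\ell,j}=\sum_{k=0}^{\ell-1}\theta^{\,k-\lfloor(kp+j)/q\rfloor}\,\delta_{kp+j}. \tag{10}$$

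Depth zero means silence.

**Lemma 5:** For all $\ell$, $j$ and integer delays $0\le a\le d$, with $C$ independent of $\theta$,

$$\Big\|\sum_t\boldsymbol\psi[t]u_{\ell,j}[t-a]-\boldsymbol e_j\Big\|\le C\theta^\ell,\qquad \|u_{\ell,j}\|\le C\theta^{-(\kappa-1)\ell-1},\qquad \|\boldsymbol\psi\|\le C. \tag{11}$$

*Proof:* See Appendix E.

*Remark 1:* For $p=2$, $q=1$ and $L=2$, one may take

$$\boldsymbol\psi_0(t)=\Big[1,\;\theta t-\theta^2\tbinom t3+\theta^3\tbinom t6\Big]^T.$$

At depth one, the first symbol is sent as a single chip. With delay $a$, it leaks $\theta a+O(\theta^2)$ into the second output. At depth two, the device adds the burst $\theta^{-1}(1,-2,1)$. This burst undergoes the same unknown delay and contributes $-\theta a+O(\theta^2)$. The leakage cancels to first order, although nobody knows $a$.

### B. COMBINING AND PRE-EQUALIZATION

Number the antennas $v=0,\dots,N-1$, and number the chips of the packet starting from $-d-N+1$. Let $r_v[t]$ be the chip-matched output of antenna $v$. The PS staggers the antennas and adds them:

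$$y[t]=\sum_{v=0}^{N-1}r_v[t-v],\qquad 0\le t<qW. \tag{12}$$

To deliver a sequence $u$, a device with channel $\boldsymbol h$ sends the minimum-norm sequence $x$, supported on $-d-N+1\le t<qW$, that satisfies

$$\sum_{v=0}^{N-1}h_vx[t-v]=u[t],\qquad -d\le t<qW. \tag{13}$$

For $\boldsymbol h\ne\boldsymbol0$, the rows of this system are distinct shifts of a nonzero vector, so they are independent. The smallest singular value is thus positive and continuous on the compact sphere $\|\boldsymbol h\|=1$. Hence $x$ is linear in $u$, and

$$\|x\|\le C\|u\|/\|\boldsymbol h\|. \tag{14}$$

A device is therefore a straggler only when all its $N$ gains are small.

Now set

$$\theta=M^{-1/(2\kappa L)},\qquad \gamma=\theta^{-(\kappa-1)L-1}. \tag{15}$$

At depth $\ell$, device $m$ delivers $u=\gamma^{-1}\sum_js_m[j]u_{\ell,j}$. By (11) and (14), there is a constant $C_1$ such that

$$\|x_m\|^2\le C_1\theta^{2(\kappa-1)(L-\ell)}\,\|\boldsymbol s_m\|^2/\|\boldsymbol h_m\|^2. \tag{16}$$

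**Algorithm 1: Layered Misaligned Aggregation**

1. Device $m$ selects the largest $\ell_m\in\{1,\dots,L\}$ with $C_1\theta^{2(\kappa-1)(L-\ell_m)}\le P\|\boldsymbol h_m\|^2$. If there is none, it sets $\ell_m=0$.
2. It solves (13) for $u=\gamma^{-1}\sum_js_m[j]u_{\ell_m,j}$ and transmits the solution.
3. The PS computes (12) and outputs $\hat{\boldsymbol s}_+=\gamma\sum_t\boldsymbol\psi[t]y[t]$.

**Theorem 2:** For every $\eta>0$, there are $p,q,L,d$, independent of $M$, such that Algorithm 1 satisfies (1), has load at least $\rho$, and achieves

$$\mathrm{MSE}\le CM^{-\beta+\eta}.$$

The scheme is linear and has resolution $d$. Device $m$ needs no channel other than $\boldsymbol h_m$, and the PS uses neither the channels nor the delays.

*Proof:* See Appendix F.

Define the *exponent* of a class of schemes as the supremum of all $b$ for which $\mathrm{MSE}=O(M^{-b})$ is attainable at load at least $\rho$.

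**Corollary 1:** The linear schemes, the one-sided linear schemes, and the schemes of resolution $o(\ln M)$ each have exponent $\beta$. If the receiver must first apply a single combining vector, each of these classes has exponent $\min\{1/\rho,1/2\}$.

*Proof:* The first claim follows from Theorems 1 and 2. For the second, combine the second bound of Lemma 1 with (6) or (7), and apply Theorem 2 to one antenna. ∎

The design also works for correlated gradients.

**Corollary 2:** Let $F=M^{-1}\sum_mF_m\ge0$ be a loss on a real space of fixed dimension. Suppose that $\nabla F$ is $\omega$-Lipschitz and $\|\nabla F_m\|\le\Gamma$ for all $m$. Run gradient descent with step $1/\omega$, aggregating the vectors $\nabla F_m/\Gamma$ by the scheme of Theorem 2 and keeping the real part. For arbitrary delays in $[0,\Delta]$, after $R$ rounds,

$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{2\omega F(\mathbf w_0)}R+C\Gamma^2M^{-\beta+\eta}.$$

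Here $C$ may also depend on the dimension.

*Proof:* See Appendix F.

### C. COMPUTATIONAL COMPLEXITY

The polynomials are computed once. Each device solves one banded linear system, and the PS uses $O((N+p)qW)$ operations per packet. These costs do not depend on $M$, and no optimization across devices is needed.

## V. DISCUSSIONS

Within the classes of Corollary 1, only the worse of the two impairments determines the exponent. For $\rho\le1+1/N$, stragglers dominate. By Lemma 1, even perfect synchronization with unlimited bandwidth would not improve the exponent. For $\rho\ge1+1/N$, timing dominates, and further antennas do not improve it. For $N\ge2$ and $\rho<2$, which includes the delay range of [1], Algorithm 1 with the fixed combiner (12) beats every optimized combining vector by a power of $M$.

The results have two main limitations. First, they identify an exponent and not the best constants. The degrees in (8) can grow quickly, so a small $\eta$ may require a large $d$ and a very large $M$. We make no claim about performance in small networks. Second, Theorem 1 does not cover schemes that are nonlinear at both ends and do not have resolution $o(\ln M)$. Lemma 1 still applies to them, so $\beta$ is optimal among all schemes when $\rho\le1+1/N$. For larger $\rho$, that case remains open.

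## VI. CONCLUSION

We showed that linear misaligned OAC with Gaussian data and Rayleigh fading has MSE exponent $\min\{1/\rho,N/(N+1)\}$. Nonlinear codes of resolution $o(\ln M)$ cannot improve it. Layered polynomial filters and staggered antenna combining approach this exponent without delay estimation. In particular, the aggregation error can vanish even when the delays span any fixed number of symbols.

## APPENDIX A
## PROOF OF LEMMA 1

Fix $\boldsymbol H$ and take $\boldsymbol\tau=\boldsymbol0$. Suppose that $k$ devices have squared channel gain at most $t$. Reveal all other data to the PS. The $k$ remaining signals are independent, so their total received variance is at most $ktKP$. In unit white noise, this also bounds the mutual information between their data and the observation. Their sum is $\mathcal{CN}(\boldsymbol0,k\boldsymbol I_K)$, so the Gaussian rate-distortion bound gives

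$$\mathrm{mse}(\boldsymbol H)\ge(k/M)\,e^{-ktP}. \tag{17}$$

Take $t=M^{-1/(N+1)}$. Since $\Pr(\|\boldsymbol h_m\|^2\le t)\ge t^N/(eN!)$, the number of such devices is binomial with mean at least $1/(eN!\,t)$. With probability tending to one, it is at least $k=\lceil1/(2eN!\,t)\rceil$. For large $M$ we have $kt\le1$, and (17) gives the first claim.

For the second claim, take a $(1/M)$-net of the unit sphere of $\mathbb C^N$ with at most $(3M)^{2N}$ points. For each net point $\boldsymbol f$, we have $\Pr(|\boldsymbol f^H\boldsymbol h_m|^2\le M^{-1/2})\ge M^{-1/2}/2$. By the Chernoff bound, at least $\sqrt M/4$ devices satisfy this inequality, except with probability $e^{-\sqrt M/16}$.

With probability tending to one, this holds at every net point and $\max_m\|\boldsymbol h_m\|\le\sqrt M$. Every unit vector $\boldsymbol f$ then has at least $\sqrt M/4$ devices with $|\boldsymbol f^H\boldsymbol h_m|^2\le4M^{-1/2}$. Apply (17) to $\boldsymbol f^H\boldsymbol r$ with $k=\lceil\sqrt M/4\rceil$. ∎

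## APPENDIX B
## PROOF OF LEMMA 2

The matrix $\boldsymbol G(\tau)$ vanishes outside $[\Delta-T,T]$, and $\|\boldsymbol G(\tau)\|_*\le BK$ by the Cauchy–Schwarz inequality. Put $y=\lambda/\Delta$ and

$$\boldsymbol A(z)=\frac{2y}{2y-z}\Big(\boldsymbol I+z\int_{\Delta-T}^0\boldsymbol G(\tau)e^{-z\tau}d\tau\Big).$$

On the half-plane $\Re z\le y$, we have $|z|\le|2y-z|$ and $|2y-z|\ge y$. Hence $\det\boldsymbol A$ is bounded and analytic there, and $\det\boldsymbol A(0)=1$. By the Phragmén–Lindelöf principle, such a function is bounded by its supremum on the boundary line. Thus

$$\sup_{\Re z=y}|\det\boldsymbol A(z)|\ge1. \tag{18}$$

On this line, $|z|=|2y-z|$ and $z\int_0^\infty e^{-z\tau}d\tau=1$. Therefore $|\det\boldsymbol A(z)|=|\det(\boldsymbol R-\boldsymbol E)|$, where

$$\boldsymbol R=2y\int_{\mathbb R}\boldsymbol G(\tau)e^{-z\tau}d\tau,\qquad \boldsymbol E=2y\int_0^\infty(\boldsymbol G(\tau)-\boldsymbol I)e^{-z\tau}d\tau.$$

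The matrix $\boldsymbol R$ equals $2y(\int\boldsymbol\psi(t)e^{-zt}dt)(\int\boldsymbol\phi(t)e^{zt}dt)^T$, so it has rank at most one.

Let $\xi=2\varepsilon(1+\lambda)$, and note that $(1+B)e^{-y\Delta}=\varepsilon$. Splitting the integral for $\boldsymbol E$ at $\Delta$, we obtain

$$\|\boldsymbol E\|_*\le2\lambda\varepsilon K+2(1+B)Ke^{-y\Delta}=K\xi,\qquad \|\boldsymbol R\|\le2BKe^{y(T-\Delta)}\le K\xi e^{yT}.$$

The largest singular value of $\boldsymbol R-\boldsymbol E$ is thus at most $2K\xi e^{yT}$. Since $\boldsymbol R$ has rank at most one, the others satisfy $\sigma_{i+1}(\boldsymbol R-\boldsymbol E)\le\sigma_i(\boldsymbol E)$. By the arithmetic-geometric mean inequality, their product is at most $(K\xi/(K-1))^{K-1}\le e\,\xi^{K-1}$. The last bound also holds for the empty product when $K=1$. Now (18) gives

$$1\le6K\xi^Ke^{yT}\le(6\xi)^Ke^{yT}.$$

Taking $K$-th roots proves (5). ∎

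## APPENDIX C
## PROOF OF LEMMA 3

We use the following reduction here and in Appendix D. The event $\sum_m\|\boldsymbol h_m\|^2\le2NM$ has probability at least $1/2$. Fix $\boldsymbol H$ in this event, and put $D=\mathrm{mse}(\boldsymbol H)+1/M$, which we may assume finite. Lemma 1 gives $\mathrm{MSE}\ge1/M$ for large $M$, so it suffices to prove the claimed bounds for $D$. Call device $m$ *typical* if $\|\boldsymbol h_m\|^2\le4N$. At least $M/2$ devices are typical.

*1) Reduction to a quadratic problem.* Write $x_m=\mathbb Ex_m+\boldsymbol\phi_m^T\boldsymbol s_m+\tilde x_m$, where $\tilde x_m$ is uncorrelated with $\boldsymbol s_m$. Then $\|\boldsymbol\phi_m\|^2\le KP$. Let $\boldsymbol A_m:\mathbb C^K\to L^2([0,T];\mathbb C^N)$ map $\boldsymbol s$ to $\boldsymbol h_m\boldsymbol\phi_m(\cdot-\tau_m)^T\boldsymbol s$. An affine decoder with linear part $\boldsymbol\Psi$ has total squared error at least

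$$\mathcal J(\boldsymbol\Psi)=\sum_m\|\boldsymbol I-\boldsymbol\Psi\boldsymbol A_m\|_F^2+\|\boldsymbol\Psi\|_F^2.$$

If the encoders are linear, all variables are jointly Gaussian and the best decoder is linear. In both cases, the minimizer $\boldsymbol\Psi$ satisfies $\mathcal J(\boldsymbol\Psi)\le MKD$ for every $\boldsymbol\tau$.

*2) Removing the knowledge of one delay.* Let $\boldsymbol\Psi_{-m}$ minimize $\mathcal J$ with its $m$-th summand deleted. It does not depend on $\tau_m$, and $\|\boldsymbol\Psi_{-m}\|_F^2\le MKD$. Put $\boldsymbol S=\boldsymbol I+\sum_{k\ne m}\boldsymbol A_k\boldsymbol A_k^H$. The normal equations of the two problems give $(\boldsymbol\Psi-\boldsymbol\Psi_{-m})\boldsymbol S=(\boldsymbol I-\boldsymbol\Psi\boldsymbol A_m)\boldsymbol A_m^H$. Hence

$$\boldsymbol I-\boldsymbol\Psi_{-m}\boldsymbol A_m=(\boldsymbol I-\boldsymbol\Psi\boldsymbol A_m)(\boldsymbol I+\boldsymbol A_m^H\boldsymbol S^{-1}\boldsymbol A_m). \tag{19}$$

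Average $\mathcal J(\boldsymbol\Psi)\le MKD$ over independent uniform delays. There are a typical device $m$ and values of the other delays such that

$$\mathbb E_{\tau_m}\|\boldsymbol I-\boldsymbol\Psi\boldsymbol A_m\|_F^2\le2KD. \tag{20}$$

Fix them. The matrix $\boldsymbol A_m^H\boldsymbol A_m$ does not depend on $\tau_m$, and its trace is at most $aK$, where $a=4NP$. Let the $K'$ orthonormal columns of $\boldsymbol V$ span its eigenspaces with eigenvalues at most $a\ln M$. Then $K'\ge K(1-1/\ln M)$. From (19), $\|\boldsymbol S^{-1}\|\le1$ and $\|\boldsymbol X\boldsymbol Y\|_*\le\|\boldsymbol X\|_F\|\boldsymbol Y\|_F$, we get

$$\|\boldsymbol I-\boldsymbol V^H\boldsymbol\Psi_{-m}\boldsymbol A_m\boldsymbol V\|_*\le\|\boldsymbol I-\boldsymbol\Psi\boldsymbol A_m\|_F\,\sqrt K\,\big(1+a\sqrt{\ln M}\big). \tag{21}$$

*3) Applying Lemma 2.* Let $\boldsymbol\Psi_{-m}(t)$ be the kernel of $\boldsymbol\Psi_{-m}$. The matrix $\boldsymbol V^H\boldsymbol\Psi_{-m}\boldsymbol A_m\boldsymbol V$ equals $\boldsymbol G(\tau_m)$ for $\boldsymbol\phi=\boldsymbol V^T\boldsymbol\phi_m$ and $\boldsymbol\psi(t)=\boldsymbol V^H\boldsymbol\Psi_{-m}(t)\boldsymbol h_m$. By (20), (21) and the norm bounds above, the two inequalities assumed in Lemma 2 hold in dimension $K'$ with

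$$\varepsilon=C_2\sqrt{D\ln M},\qquad B=C_2\sqrt{MD},$$

for some constant $C_2\ge1$.

If $\varepsilon\ge1$, the claimed bound already holds. Otherwise, $B\ge1$ gives $(1+B)/\varepsilon\le2\sqrt{M/\ln M}$, so $\lambda\le\frac12\ln M$ for large $M$. Also $T/(K'\Delta)\le(1+2/\ln M)/\rho$. Hence (5) yields

$$1\le C\sqrt D\,(\ln M)^{3/2}M^{1/(2\rho)},$$

which is the claim. ∎

## APPENDIX D
## PROOF OF LEMMA 4

Fix $\boldsymbol H$ and $D$ as in Appendix C. The packet has $n_c\le\bar n\triangleq Kd/\rho$ chips. We use only delays of $a\in\{0,\dots,d\}$ whole chips, for which the chip-matched outputs are a sufficient statistic. View $x_m$ as a vector $\boldsymbol x_m\in\mathbb C^{n_c}$ whose last $d$ entries vanish. With $\boldsymbol Z$ the nilpotent down-shift matrix, device $m$ at delay $a$ contributes $\boldsymbol h_m\otimes\boldsymbol Z^a\boldsymbol x_m$.

*1) Entropies of lists.* A *list* $\mathcal A$ is a finite multiset of pairs $(m,a)$. Each entry carries an independent copy of $(\boldsymbol s_m,\boldsymbol x_m)$. Let $\boldsymbol y_{\mathcal A}$ be the sum of the contributions plus $\boldsymbol n\sim\mathcal{CN}(\boldsymbol0,\boldsymbol I)$. Let $\boldsymbol t_{\mathcal A}$ be the sum of the data plus an independent $\boldsymbol v\sim\mathcal{CN}(\boldsymbol0,MD\,\boldsymbol I_K)$. Define

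$$U(\mathcal A)=\mathsf h(\boldsymbol y_{\mathcal A})-\mathsf h(\boldsymbol n),\qquad Q(\mathcal A)=\mathsf h(\boldsymbol t_{\mathcal A}\mid\boldsymbol y_{\mathcal A})-\mathsf h(\boldsymbol v),\qquad \tilde U=U+Q.$$

These functions vanish on the empty list. They are nondecreasing, as one sees by conditioning on the added entries. Moreover, $\tilde U$ is submodular [14]:

$$\tilde U(\mathcal A+\mathcal B+\mathcal C)-\tilde U(\mathcal B+\mathcal C)\le\tilde U(\mathcal A+\mathcal C)-\tilde U(\mathcal C). \tag{22}$$

Indeed, each side is the information that $(\boldsymbol y,\boldsymbol t)$ carries about the entries of $\mathcal A$, and $\mathcal B$ acts as independent noise.

Let $\mathcal C$ contain every device exactly once. The decoder estimates $\boldsymbol t_{\mathcal C}$ from $\boldsymbol y_{\mathcal C}$ with total squared error at most $2MKD$. The Gaussian maximum-entropy bound therefore gives

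$$Q(\mathcal C)\le K\ln2. \tag{23}$$

Since $x\ln(1+b/x)$ increases in $x$, the same bound gives, for some constant $C_0\ge1$,

$$\tilde U(\mathcal C)\le N\bar n\ln(1+2MKP/\bar n)+K\ln(1+1/D)\le\Lambda\triangleq C_0Kd\ln M.$$

*2) Copies of one device form a good code.* Let $\mathcal C_{-m}$ be $\mathcal C$ without device $m$. By (22),

$$\sum_m\big[\tilde U(\mathcal C)-\tilde U(\mathcal C_{-m})\big]\le\tilde U(\mathcal C)\le\Lambda.$$

Average over independent uniform delays in $\{0,\dots,d\}$. There are a typical device $m$ and delays of the other devices such that

$$\sum_{a=0}^d\big[\tilde U(\mathcal C_{-m}+(m,a))-\tilde U(\mathcal C_{-m})\big]\le2(d+1)\Lambda/M. \tag{24}$$

Put $k_0=MK/(2(d+1)\Lambda)$. Let $\mathcal B$ contain only copies of this device, with at most $k_0$ copies at each delay. By (22) and (24), adding $\mathcal B$ to $\mathcal C_{-m}$ increases $\tilde U$ by at most $K$. It does not decrease $U$. With (23), we conclude that

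$$Q(\mathcal B)\le Q(\mathcal C_{-m}+\mathcal B)\le Q(\mathcal C_{-m})+K\le2K. \tag{25}$$

All entries of $\mathcal B$ share the channel $\boldsymbol h_m$. Projecting the antennas onto $\boldsymbol h_m/\|\boldsymbol h_m\|$ discards only independent noise and changes neither $U$ nor $Q$. From now on, received vectors therefore lie in $\mathbb C^{n_c}$.

Let $U_a(k)$ be the value of $U$ for $k$ copies at each of the delays $0,\dots,a$. For $k\le k_0$ there are at most $M$ copies in total, so

$$U_a(k)\le\bar n\ln(1+4NMKP/\bar n)\le\bar n(\ln M+C). \tag{26}$$

*3) Two delay patterns.* Fix $0\le a<d$ and an integer $1\le k\le k_0/2$. Let $\boldsymbol u$ be the noiseless signal of $k$ copies at each delay $0,\dots,a$. Let $\boldsymbol u'$ be that of $k$ further copies at each delay $0,\dots,a+1$. With independent unit noises, set

$$\boldsymbol y_1=\boldsymbol u'+\boldsymbol u+\boldsymbol n_1,\qquad \boldsymbol y_2=\boldsymbol u'+\boldsymbol Z\boldsymbol u+\boldsymbol n_2.$$

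Both outputs correspond to lists covered by (25), and they share the same noisy data sum $\boldsymbol t$. Since $\mathsf h(\boldsymbol t\mid\boldsymbol y_1,\boldsymbol y_2)\ge\mathsf h(\boldsymbol v)$, two uses of (25) give

$$I(\boldsymbol y_1;\boldsymbol y_2)\ge I(\boldsymbol t;\boldsymbol y_1)-I(\boldsymbol t;\boldsymbol y_1\mid\boldsymbol y_2)\ge K\ln\frac k{MD}-4K. \tag{27}$$

We next bound the same quantity from above. Monotonicity gives $\mathsf h(\boldsymbol y_i)\le U_{a+1}(2k)+\mathsf h(\boldsymbol n)$ for $i=1,2$. Also,

$$\begin{aligned}\mathsf h(\boldsymbol y_1,\boldsymbol y_2)&\ge\mathsf h(\boldsymbol y_1-\boldsymbol y_2)+\mathsf h(\boldsymbol y_1\mid\boldsymbol u,\boldsymbol n_1-\boldsymbol n_2)\\&=\mathsf h\big(\boldsymbol u+(\boldsymbol I-\boldsymbol Z)^{-1}(\boldsymbol n_1-\boldsymbol n_2)\big)+\mathsf h\big(\boldsymbol u'+\tfrac12(\boldsymbol n_1+\boldsymbol n_2)\big),\end{aligned}$$

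where we used $\det(\boldsymbol I-\boldsymbol Z)=1$. Since $\|\boldsymbol I-\boldsymbol Z\|\le2$, both Gaussian noises in the last line have covariance at least $\boldsymbol I/2$. For any independent signal $\boldsymbol x$, data processing gives $\mathsf h(\boldsymbol x+\boldsymbol n/\sqrt2)\ge\mathsf h(\boldsymbol x+\boldsymbol n)-n_c\ln2$. Hence

$$\mathsf h(\boldsymbol y_1,\boldsymbol y_2)\ge U_a(k)+U_{a+1}(k)+2\mathsf h(\boldsymbol n)-2\bar n.$$

Together with (27), this yields

$$K\Big(\ln\frac k{MD}-4\Big)\le\big[U_{a+1}(k)-U_a(k)\big]+2\big[U_{a+1}(2k)-U_{a+1}(k)\big]+2\bar n. \tag{28}$$

*4) Telescoping.* Let $J=\lceil\sqrt{d\ln M}\,\rceil$ and $k_1=\lfloor2^{-J}k_0\rfloor$. Recall that $k_0=M/(2C_0d(d+1)\ln M)$ and $d\le\ln M$. For large $M$, we thus have $k_1\ge1$ and $\ln(M/k_1)\le C\sqrt{d\ln M}$.

Sum (28) over $0\le a<d$, and average over $k=2^jk_1$ for $0\le j<J$. The first bracket telescopes in $a$, and the second telescopes in $j$. By (26),

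$$dK\Big(\ln\frac{k_1}{MD}-4\Big)\le\Big(1+\frac{2d}J\Big)\bar n(\ln M+C)+2d\bar n.$$

Dividing by $dK=\rho\bar n$ gives $\ln(1/D)\le\rho^{-1}\ln M+C\sqrt{d\ln M}$. ∎

## APPENDIX E
## PROOF OF LEMMA 5

A burst delayed by $a\le d$ chips stays inside its slot. Moreover, $\partial^{\nu_i}$ annihilates every $\boldsymbol\pi_{i'}$ with $i'<i$. Thus

$$\sum_t\boldsymbol\psi[t]\delta_i[t-a]=\partial^{\nu_i}\boldsymbol\psi_{i\bmod q}(a)=\theta^{\lfloor i/q\rfloor}\sum_{r\ge0}\theta^r\,\partial^{\nu_i}\boldsymbol\pi_{i+rq}(a).$$

By (10), the response to $u_{\ell,j}$ is

$$\sum_{k=0}^{\ell-1}\sum_{r\ge0}\theta^{k+r}\,\partial^{\nu_{kp+j}}\boldsymbol\pi_{kp+j+rq}(a).$$

This is a polynomial in $\theta$. For $\ell\ge1$, its constant coefficient is $\boldsymbol e_j$. For $1\le\ell'<\ell$, the coefficient of $\theta^{\ell'}$ is

$$\sum_{k=0}^{\ell'}\partial^{\nu_{kp+j}}\boldsymbol\pi_{kp+j+(\ell'-k)q}(a),$$

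which vanishes by (8). There are finitely many choices of $(\ell,j,a)$, so the first bound in (11) follows. It is trivial for $\ell=0$.

Each exponent in (10) is at least $k-(k+1)\kappa\ge-(\kappa-1)\ell-1$, which gives the second bound. The third follows from (9) and $\theta\le1$. ∎

## APPENDIX F
## PROOFS OF THEOREM 2 AND COROLLARY 2

*Parameters.* Choose a rational $\kappa>1/\beta=\max\{\rho,1+1/N\}$ and an integer $L$ such that $(1-1/L)/\kappa\ge\beta-\eta$. Write $\kappa=p/q$ with $q$ so large that $p/(q+2)>\rho$. The airtime is $qW+2d+N-1$ chips, so the load is

$$\frac{pd}{q(d+g+1)+2d+N-1}.$$

Since $g$ does not depend on $d$, this exceeds $\rho$ for large $d$. Fix such a $d$. By (16), Step 1 of the algorithm ensures $\|x_m\|^2\le P\|\boldsymbol s_m\|^2$, which implies (1).

*Error.* By (13), a device with integer delay $a$ contributes $u[t-a]$ to (12). A delay of $a+\alpha$ chips, with $0<\alpha<1$, contributes $(1-\alpha)u[t-a]+\alpha u[t-a-1]$, because the chips are rectangular. The bias bound of Lemma 5 therefore extends to all delays by convexity. The noise in (12) is white with variance $N$. Thus, uniformly in $\boldsymbol\tau$,

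$$\hat{\boldsymbol s}_+-\boldsymbol s_+=\sum_m\boldsymbol E_m\boldsymbol s_m+\tilde{\boldsymbol n},\qquad \|\boldsymbol E_m\|_F\le C\theta^{\ell_m},\qquad \mathbb E\|\tilde{\boldsymbol n}\|^2\le C\gamma^2. \tag{29}$$

Independence of the data gives $\mathrm{MSE}\le C(\mathbb E\,\theta^{2\ell_1}+\gamma^2/M)$.

We have $\Pr(\|\boldsymbol h_m\|^2<t)\le t^N$ and $N(\kappa-1)\ge1$. For $1\le\ell\le L$, it follows that

$$\Pr(\ell_m<\ell)\le C\theta^{2N(\kappa-1)(L-\ell)}\le C\theta^{2(L-\ell)}.$$

Consequently,

$$\mathbb E\,\theta^{2\ell_m}\le\theta^{2L}+\sum_{\ell=1}^L\theta^{2(\ell-1)}\Pr(\ell_m<\ell)\le C\theta^{2L-2}. \tag{30}$$

By (15), $\gamma^2/M=\theta^{2L-2}=M^{-(1-1/L)/\kappa}\le M^{-\beta+\eta}$. This proves Theorem 2. ∎

*Corollary 2.* The identity (29) and the bound $\|x_m\|^2\le P\|\boldsymbol s_m\|^2$ hold for arbitrary data. Here each packet has $\|\boldsymbol s_m\|\le1$, so (1) holds. Convexity gives

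$$\Big\|\frac1M\sum_m\boldsymbol E_m\boldsymbol s_m\Big\|^2\le\frac CM\sum_m\theta^{2\ell_m}.$$

By (29) and (30), the error $\mathbf e_t$ in the average gradient satisfies $\mathbb E\|\mathbf e_t\|^2\le C\Gamma^2M^{-\beta+\eta}$. Smoothness gives the standard descent inequality [1, Eq. (31)]

$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2}{2\omega}+\frac{\|\mathbf e_t\|^2}{2\omega}.$$

Take expectations, sum over $0\le t<R$, and use $F\ge0$. ∎
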